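# A Short Convergence Proof for Coupled Learning Enabled Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled learning enabled optimization (CLEO) algorithm of Liu, Li and Sen is a trust region method for stochastic programs whose uncertainty depends on the decision in an unknown way. We give a short, self-contained proof that, under their assumptions, its iterates converge with probability 1 to the set of directional stationary points. The proof reduces everything to one summability estimate. The original theorem is worded more strongly: it says that the stationarity measure tends to zero and that the iterates converge to a point. Two examples in the plane show that both statements, read literally, are false. We recover the first when the measure is continuous at the stationary points, and the second when these points form a totally disconnected set.

## 1 Introduction

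Since the work of Bandeira, Scheinberg and Vicente [2], it has been known that a trust region (TR) method can tolerate models that are accurate only with a fixed probability. Liu, Li and Sen [10] applied this principle to stochastic programming (SP) with endogenous uncertainty. They study the problem

$$
\underset{x\in X\subseteq\mathbb R^p}{\text{minimize}}\quad f(x)\triangleq \mathbf E\big[H(x,\psi(x)+\tilde\varepsilon)\big],\qquad H(x,\omega)\triangleq c(x)+h(x,\omega)+g(x,\omega), \tag{1}
$$

where neither the map $\psi$ nor the law of $\tilde\varepsilon$ is known. Their CLEO algorithm learns $\psi$ near the current iterate $x^k$ by local linear regression (LLR).

Their main result [10, Theorem 15] makes two almost sure assertions. (All numbering and comments refer to the August 2020 version of [10].)

- **(I)** The directional stationarity measure $\chi(x^k)$ tends to zero.
- **(II)** The sequence $\{x^k\}$ converges to a directional stationary point.

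There (II) is deduced from (I). That deduction supports (II) only in the sense customary for TR methods, namely that every accumulation point is stationary. The proof uses an eight-case analysis of a Lyapunov function, enlarged subdifferentials and a crossing argument, and it refers to [5] for three further steps. This prompts a question: *how little is needed to prove that CLEO converges, and in what sense does it converge?* Our answer has three parts.

1. Under the assumptions of [10], we prove that almost surely every accumulation point is directionally stationary and $\liminf_k\chi(x^k)=0$. No result of [10] or [5] is used.

2. We work with a single accuracy event and obtain $\sum_k(\delta_k^2+\chi(x^k)\delta_k)<\infty$, where $\delta_k$ is the TR radius. One line then passes from a subsequence to the whole sequence.

3. We do not prove (I), or the literal form of (II), in full generality, because both are false. Section 4 gives counterexamples, and Theorem 8 gives a sufficient condition for each. In particular, (I) holds when ties in the maximum defining $h$ have probability zero.

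### 1.1 Problem setting

We keep the assumptions of [10].

**(A1)** The map $\psi$ takes values in $\mathbb R^m$ and is twice differentiable on an open convex set containing $X$. The noise $\tilde\varepsilon$ does not depend on $x$, has compact support and has mean zero. We put $\sigma^2\triangleq\mathbf E\|\tilde\varepsilon\|^2$.

**(A2)** We have $h=\max_{j\in\mathcal J}h_j$ for finitely many convex $C^1$ functions $h_j$.

**(A3)** Both $c$ and $g$ are $C^1$. The maps $c,g,h,\psi$ are $L_1$-Lipschitz, and the gradients of $c,g,h_j,\psi$ are $L_2$-Lipschitz.

**(A4)** The set $X$ is convex and compact.

As in [10], the Lipschitz bounds are understood to hold wherever the algorithm evaluates these functions, including at fitted responses.

### 1.2 Literature review

**Trust regions with random models.** The analysis in [10] follows Chen, Menickelly and Scheinberg [5], and has been extended to minimax problems in [6]. The closest simplification we know is ProxSTORM [3]. It treats the sum of a smooth function and a known convex function, for which a Lipschitz stationarity measure is available. It retains the split into iterations where that measure is large or small relative to the radius. Our proof needs neither this split nor continuity of the measure. Pathwise analyses such as [15] require summable failure probabilities, which are not assumed here.

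**Moment bounds on estimates.** Paquette and Scheinberg [12] control inaccurate iterations by a variance bound and the Cauchy–Schwarz inequality, and we borrow this device. A related condition is [3, Assumption 5 and Proposition 2]. Rinaldi, Vicente and Zeffiro [13] derive summability of powers of the radii from a tail bound on the estimates. Our moment bound is derived from the hypotheses of [10], by the regression calculation used in [9] and [10, Proposition 8(b)].

**Passing to the limit.** Comparing the frequencies of accurate and successful iterations is an idea from [2, 7]. Summing the increments of a squared gradient norm is familiar in stochastic approximation; see [4, Section 4.3]. We apply it to the Pasch–Hausdorff envelope [14, Example 9.11] of $\chi$. It is also well known that the iterates of a descent method need not have a limit [1].

## 2 The CLEO algorithm

### 2.1 Notations

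Norms are Euclidean, $\mathcal B(x,r)$ is a closed ball, and $f'(x;d)$ is the one-sided directional derivative.

**Definition 1.** For $x\in X$, let

$$
\chi(x)\triangleq\sup\{-f'(x;d): x+d\in X,\ \|d\|\le1\}.
$$

The set of directional stationary points is $X^*\triangleq\{x\in X:\chi(x)=0\}$.

### 2.2 LLR models

A data set $T$ consists of design points $z^1,\dots,z^N$ and responses $\omega^i=\psi(z^i)+\varepsilon^i$. Given the past and the design, the $\varepsilon^i$ are independent copies of $\tilde\varepsilon$. Let $U$ be the matrix with rows $(1,(z^i)^\top)$. When $U$ has full column rank, the least squares affine fit is

$$
\widehat\psi(x)=\sum_{i=1}^N l_i(x)\,\omega^i,\qquad l(x)\triangleq U(U^\top U)^{-1}\binom1x .
$$

With the residuals $e^i\triangleq\omega^i-\widehat\psi(z^i)$, the data set yields the approximate objective

$$
f_T(x)\triangleq\frac1N\sum_{i=1}^N H\big(x,\widehat\psi(x)+e^i\big).
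$$

### 2.3 TR models

At iteration $k$, a data set $T_k$ in $\mathcal B(x^k,\delta_k)\cap X$ gives the model $f_k\triangleq f_{T_k}$. Define $\chi_k$ from $f_k$ as $\chi$ is defined from $f$. Fix $\kappa_{dcp}\in(0,1)$. A step $s^k$ is *suitable* if $x^k+s^k\in X$, $\|s^k\|\le\delta_k$, and

$$
P_k\triangleq f_k(x^k)-f_k(x^k+s^k)\ \ge\ \kappa_{dcp}\,\chi_k(x^k)\min\{\delta_k,1\}. \tag{2}
$$

As in [10], such a step is presumed available at every iteration, and any such step may be used.

Next, fresh data sets $S_k$ and $S_{k+1/2}$ are drawn in $X$, within distance $\|s^k\|/2$ of $x^k$ and $x^k+s^k$ respectively. They give the estimates $v_k\triangleq f_{S_k}(x^k)$ and $v_{k+1/2}\triangleq f_{S_{k+1/2}}(x^k+s^k)$. Besides the predicted reduction $P_k$, we use the estimated and true reductions

$$
W_k\triangleq v_k-v_{k+1/2},\qquad R_k\triangleq f(x^k)-f(x^k+s^k).
$$

### 2.4 CLEO algorithm

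**Algorithm 1** ([10]). Choose $x^0\in X$, $0<\delta_0<\delta_{\max}$, $\gamma>1$, $\eta_1\in(0,1)$ and $\eta_2>0$. For $k=0,1,\dots$:

1. Build $f_k$, take a suitable step $s^k$, and compute $W_k$.
2. If $\chi_k(x^k)\ge\eta_2\delta_k$ and $W_k\ge\eta_1P_k$, call the iteration *successful* and set $x^{k+1}=x^k+s^k$, $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$.
3. Otherwise set $x^{k+1}=x^k$, $\delta_{k+1}=\delta_k/\gamma$.

If $s^k=0$, then $\chi_k(x^k)=0$ and the iteration is unsuccessful whatever the estimates are. In that case we regard both estimates as exact.

## 3 Convergence analysis of the CLEO algorithm

Section 3.1 bounds the mean square error of an estimate. Section 3.2 turns this bound into summability and then into convergence. The lemmas are proved in place, and the propositions and the theorem in the Appendix.

### 3.1 Accuracy of the models and estimates

Let $\mathcal F_{k-1}$ be generated by the models and estimates of the iterations before $k$, and let $\mathcal F_{k-1/2}$ also include $f_k$. Thus $x^k,\delta_k$ are $\mathcal F_{k-1}$-measurable and $s^k$ is $\mathcal F_{k-1/2}$-measurable. Fix $\kappa_{ef},\kappa_{ed},\epsilon_F\ge0$.

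**Definition 2.** Let $I_k$ be the event that

$$
|f-f_k|\le\kappa_{ef}\delta_k^2\quad\text{and}\quad\chi-\chi_k\le\kappa_{ed}\delta_k\qquad\text{on }\mathcal B(x^k,\delta_k)\cap X.
$$

Let $J_k$ be the event that $|v_k-f(x^k)|$ and $|v_{k+1/2}-f(x^k+s^k)|$ are both at most $\epsilon_F\delta_k^2$. Iteration $k$ is *accurate* if $A_k\triangleq I_k\cap J_k$ occurs.

**Definition 3.** A data set of size $N$ is *strongly $\Lambda$-poised* in a region if $U$ has full column rank and $\|l(x)\|\le\Lambda/\sqrt N$ throughout that region.

Beyond poisedness, the law of the design points plays no role below.

**Proposition 4.** Assume (A1)–(A4). Let $\bar x\in X$, $0<r\le\delta$ and $\nu>0$. Let $T$ be a strongly $\Lambda$-poised data set in $\mathcal B(\bar x,r)\cap X$ of size $N\ge\nu\delta^{-4}$. Then, given the past and the design,

$$
\mathbf E\,|f_T(\bar x)-f(\bar x)|^2\le M^2\delta^4,\qquad M\triangleq2L_1\Big[(1+\Lambda)L_2+\frac{(1+2\Lambda)\sigma}{\sqrt\nu}\Big].
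$$

### 3.2 Convergence analysis to the d-stationary set

Besides (A1)–(A4), which hold from now on, [10, Theorem 15] has three hypotheses. First, every data set is strongly $\Lambda$-poised in the region where it is drawn. Second,

$$
4\kappa_{ef}\le(1-\eta_1)\,\eta_2\,\kappa_{dcp},\qquad \epsilon_F\le\min\Big\{\kappa_{ef},\ \frac{\eta_1\eta_2\kappa_{dcp}}{4\delta_{\max}}\Big\}. \tag{3}
$$

The third is the sampling assumption.

**(B)** For every $k\ge1$, the data sets have size at least $\nu\delta_k^{-4}$, and

$$
\mathbb P(I_k\mid\mathcal F_{k-1})\ge\alpha,\qquad \mathbb P(J_k\mid\mathcal F_{k-1/2})\ge\beta .
$$

In [10] the sizes are said to be of order $\delta_k^{-4}$, which Propositions 8–10 there spell out as a lower bound. We have named the constant $\nu$. It may be any positive number, and it stays fixed when the samples are enlarged to raise $\alpha$ and $\beta$.

Put $\kappa\triangleq\kappa_{dcp}/\max\{1,\delta_{\max}\}<1$. Let $D_k\triangleq P_k$ if iteration $k$ is successful, and $D_k\triangleq0$ otherwise. By (2),

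$$
P_k\ge\kappa\,\chi_k(x^k)\,\delta_k\ \text{ always},\qquad D_k\ge\kappa\eta_2\delta_k^2\ \text{ on successful iterations}. \tag{4}
$$

**Lemma 5.** If (3) holds and iteration $k$ is accurate, then

$$
\tfrac12\eta_1D_k\le f(x^k)-f(x^{k+1}), \tag{5}
$$

$$
\kappa\,\chi(x^k)\,\delta_k\le D_k+(\eta_2+\kappa_{ed})\,\delta_k^2. \tag{6}
$$

*Proof.* Accuracy gives $|R_k-P_k|\le2\kappa_{ef}\delta_k^2$ and $|R_k-W_k|\le2\epsilon_F\delta_k^2$. It also gives $\chi(x^k)\le\chi_k(x^k)+\kappa_{ed}\delta_k$, so for (6) it suffices to show

$$
\kappa\,\chi_k(x^k)\,\delta_k\le D_k+\eta_2\delta_k^2. \tag{7}
$$

Suppose the iteration is successful. Then (7) follows from (4). If $\delta_{\max}\ge1$, then (3) and (4) give $R_k\ge\eta_1P_k-2\epsilon_F\delta_k^2\ge\eta_1P_k/2$. If $\delta_{\max}<1$, they give $R_k\ge P_k-2\kappa_{ef}\delta_k^2\ge P_k/2$. This proves (5).

Suppose it is unsuccessful. Then both sides of (5) vanish, and (7) is clear if $\chi_k(x^k)<\eta_2\delta_k$. Otherwise $W_k<\eta_1P_k$, so

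$$
(1-\eta_1)P_k<P_k-W_k\le4\kappa_{ef}\delta_k^2\le(1-\eta_1)\eta_2\delta_k^2,
$$

and (7) again follows from (4). $\square$

The measure $\chi$ may be discontinuous, so we also use its envelope

$$
\underline\chi(x)\triangleq\inf_{y\in X}\{\chi(y)+\|x-y\|\},\qquad x\in X.
$$

The next lemma collects standard facts.

**Lemma 6.** The function $\underline\chi$ is 1-Lipschitz, satisfies $0\le\underline\chi\le\chi$, and vanishes exactly on $X^*$.

*Proof.* The first two claims are immediate. For the third it suffices that $\chi$ be lower semicontinuous, since the infimum is then attained.

By the chain rule and compactness, the functions $x\mapsto c(x)+(h_j+g)(x,\psi(x)+\varepsilon)$ have Lipschitz gradients on $X$, with a modulus $2\rho$ independent of $j$ and $\varepsilon$. Adding $\rho\|x\|^2$ makes each of them convex. Maxima and expectations preserve convexity, so $f+\rho\|\cdot\|^2$ is convex on $X$. Hence, for $x,y\in X$,

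$$
-f'(x;y-x)=\sup_{0<t\le1}\Big\{\frac{f(x)-f(x+t(y-x))}{t}-\rho t\|y-x\|^2\Big\},
$$

which is lower semicontinuous in $x$. By positive homogeneity, $\chi(x)$ is the supremum of this quantity over all $y\in X$ with $\|y-x\|<1$. Each such $y$ remains admissible for points near $x$, so $\chi$ is lower semicontinuous. $\square$

We choose the probability parameters so that

$$
\alpha\beta>\tfrac12,\qquad \theta\triangleq\frac{4M(\gamma^2+1)}{\kappa\eta_1\eta_2}\sqrt{1-\alpha\beta}<1. \tag{8}
$$

Both conditions hold for all $\alpha,\beta$ close enough to 1.

**Proposition 7.** Assume (A1)–(A4), strong $\Lambda$-poisedness, (3), and (B) with $\alpha,\beta$ satisfying (8). Then

$$
\mathbf E\sum_{k\ge1}\big(\delta_k^2+\chi(x^k)\,\delta_k\big)<\infty .
$$

**Theorem 8.** Under the assumptions of Proposition 7, the following hold almost surely.

**(a)** We have $\liminf_k\chi(x^k)=0$ and $\lim_k\underline\chi(x^k)=0$. Every accumulation point of $\{x^k\}$ is a directional stationary point of (1), and $\operatorname{dist}(x^k,X^*)\to0$.

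**(b)** If $\chi:X\to\mathbb R$ is continuous at each point of $X^*$, then $\lim_k\chi(x^k)=0$.

**(c)** If $X^*$ is totally disconnected, for instance finite or countable, then $\{x^k\}$ converges to a point of $X^*$.

The condition in (b) is often automatic.

**Corollary 9.** Suppose in addition that, for each $x\in X$, the maximum in $h(x,\psi(x)+\tilde\varepsilon)$ is almost surely attained by only one index. Then $\chi(x^k)\to0$ almost surely.

*Proof.* By dominated convergence, $f'(x;d)=G(x)^\top d$, where $G(x)$ is the expected gradient of the active piece, and $G$ is continuous. Let $d$ be admissible at $x$ in Definition 1, and let $y\in X$. Then $d'=(x+d-y)/(1+\|x-y\|)$ is admissible at $y$, and $\|d'-d\|\le2\|x-y\|$. Therefore

$$
|\chi(x)-\chi(y)|\le\|G(x)-G(y)\|+2\|x-y\|\max_X\|G\|,
$$

and Theorem 8(b) applies. $\square$

This covers the smooth case $h\equiv0$. It also covers the production and pricing cost in [10] when the noise has a density, because a tie there requires some demand to equal the quantity produced.

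## 4 Two counterexamples

We show that the extra conditions in Theorem 8(b) and (c) cannot simply be dropped. Write $x=(u,y)$. Both examples use

$$
X=[-1,1]\times[0,1],\qquad c(x)=y,\qquad g\equiv0,\qquad \psi\equiv0,
$$

with $\tilde\varepsilon$ uniform on $[-1,1]$. The parameters are

$$
\gamma=2,\quad\eta_1=\tfrac12,\quad\eta_2=\delta_{\max}=1,\quad\kappa_{dcp}=\tfrac1{12},\quad\kappa_{ef}=\kappa_{ed}=\epsilon_F=\tfrac1{96},
$$

which satisfy (3). We start at $x^0=(0,\frac14)$ with $\delta_0=\frac14$.

Each sampling region of radius $r$ contains a square of side $r/2$. Large uniform designs are therefore strongly $\Lambda$-poised with high probability, for an absolute constant $\Lambda$. We take designs of the size required by (B), or larger, and redraw them until they are poised.

In both examples $h$ does not depend on $\omega$. Hence $f_k=f$ and the estimates are exact, so (B) holds for *every* $\alpha$ and $\beta$. An iteration is successful exactly when $\chi(x^k)\ge\delta_k$. The examples use only the freedom to choose any suitable step.

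### 4.1 The stationarity measure need not tend to zero

Let $h=\max\{u,-u\}$, so that $f(u,y)=|u|+y$. Then $\chi(0,y)=y$. For $u>0$ we have $1\le\chi(u,y)\le\sqrt2$, as the direction $(-1,0)$ is admissible. With $t=2^{-j-2}$ for $j=0,1,\dots$, consider the following run.

| $k$ | $x^k$ | $\delta_k$ | $\chi(x^k)$ | $s^k$ | $P_k$ | Successful |
|---|---|---|---|---|---|---|
| $5j$ | $(0,t)$ | $t$ | $t$ | $(t/4,-t/2)$ | $t/4$ | yes |
| $5j+1$ | $(t/4,t/2)$ | $2t$ | in $[1,\sqrt2]$ | $(-t/4,0)$ | $t/4$ | yes |
| $5j+2$ | $(0,t/2)$ | $4t$ | $t/2$ | $(0,-t/2)$ | $t/2$ | no |
| $5j+3$ | $(0,t/2)$ | $2t$ | $t/2$ | $(0,-t/2)$ | $t/2$ | no |
| $5j+4$ | $(0,t/2)$ | $t$ | $t/2$ | $(0,-t/2)$ | $t/2$ | no |

Every step is feasible, lies in the trust region and satisfies (2). The tightest case is the second row, where $t/4\ge\sqrt2\cdot2t/12$. After the fifth row the run is back in the first, with $t$ halved.

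The iterates tend to the minimizer $(0,0)$, yet $\chi(x^{5j+1})\ge1$ for all $j$. So (I) fails under all the hypotheses of [10, Theorem 15].

Two steps of the original proof are affected. The last inequality in [10, (45)] assumes that enlarging the subdifferential increases the stationarity measure, whereas it can only decrease it. Also, the decrease inequality [10, (34)] fails at the unsuccessful iterations above once $\delta_k<2/3$. There the Lyapunov function of [10] changes by a positive multiple of $\delta_k/2-3\delta_k^2/4$. The conclusion $\sum_k\delta_k^2<\infty$ drawn from that inequality is nevertheless true, by Proposition 7.

### 4.2 The iterates need not have a limit

Let $h\equiv0$, so that $f(u,y)=\chi(u,y)=y$. Write $x^k=(u_k,y_k)$ and take

$$
s^k=\tfrac12\delta_k\,(\pm1,\,-y_k).
$$

Use the plus sign until $u_k\ge\frac12$, then the minus sign until $u_k\le-\frac12$, and so on. These steps are suitable, since they are feasible and $P_k=y_k\delta_k/2$.

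Theorem 8(b) gives $y_k\to0$. Each successful iteration multiplies $y_k$ by $1-\delta_k/2\ge\frac12$, so the radii of the successful iterations have infinite sum. Consequently every sweep of $u_k$ is completed, and $\{x^k\}$ does not converge. The literal form of (II) thus fails even for a linear objective.

## 5 Conclusions

The convergence of CLEO to the directional stationary set follows from the summability of $\delta_k^2+\chi(x^k)\delta_k$. This in turn needs only two inequalities for accurate iterations and a mean square bound at a single point. In general, the Lipschitz envelope of $\chi$ tends to zero along the iterates, while $\chi$ itself may not. Convergence of $\chi(x^k)$, or of the iterates to one point, requires further hypotheses such as those in Theorem 8.

## 6 Appendix

We use two classical facts.

- **Martingale strong law** [8]. If $\{\xi_k\}$ is a uniformly bounded martingale difference sequence, then $n^{-1}\sum_{k=1}^n\xi_k\to0$ almost surely.
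- **Ostrowski's theorem** [11], needed only for Theorem 8(c). A bounded sequence in $\mathbb R^p$ whose successive differences tend to zero has a connected set of accumulation points.

**Proof of Proposition 4.** Let $q$ be $\psi$ minus its first-order Taylor polynomial at $\bar x$, so that $\|q\|\le L_2\delta^2/2$ on $\mathcal B(\bar x,r)\cap X$. Least squares reproduces affine maps. Hence the fitting error at a point $x$ of this region is

$$
b(x)\triangleq\widehat\psi(x)-\psi(x)=\sum_i l_i(x)\,q(z^i)-q(x)+\sum_i l_i(x)\,\varepsilon^i .
$$

Poisedness gives $\sum_i|l_i(x)|\le\Lambda$ and $\mathbf E\|\sum_il_i(x)\varepsilon^i\|^2=\sigma^2\|l(x)\|^2\le\Lambda^2\sigma^2/N$. Since $N^{-1/2}\le\delta^2/\sqrt\nu$,

$$
\|b(x)\|_{L^2}\le\Big[\tfrac12(1+\Lambda)L_2+\frac{\Lambda\sigma}{\sqrt\nu}\Big]\delta^2. \tag{9}
$$

Let $Y\triangleq N^{-1}\sum_iH(\bar x,\psi(\bar x)+\varepsilon^i)$. Since $H$ is $2L_1$-Lipschitz in $\omega$, the average $Y$ has mean $f(\bar x)$ and standard deviation at most $2L_1\sigma\delta^2/\sqrt\nu$. Moreover, $\widehat\psi(\bar x)+e^i=\psi(\bar x)+\varepsilon^i+b(\bar x)-b(z^i)$, so

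$$
|f_T(\bar x)-Y|\le2L_1\Big(\|b(\bar x)\|+\frac1N\sum_i\|b(z^i)\|\Big).
$$

The triangle inequality in $L^2$ and (9) give $\|f_T(\bar x)-f(\bar x)\|_{L^2}\le M\delta^2$. $\square$

**Proof of Proposition 7.** Since $I_k\in\mathcal F_{k-1/2}$, assumption (B) gives $\mathbb P(A_k\mid\mathcal F_{k-1})\ge\alpha\beta$. Put

$$
a_n\triangleq\sum_{k=1}^n\mathbf E\,\delta_k^2<\infty,\qquad b_n\triangleq\sum_{k=1}^n\mathbf E\,D_k .
$$

We bound each of these sums in terms of the other.

By (4), the radius update satisfies $\delta_{k+1}^2\le\gamma^{-2}\delta_k^2+(\gamma^2-\gamma^{-2})D_k/(\kappa\eta_2)$. Summing over $k$ and dividing by $1-\gamma^{-2}$ gives

$$
a_n\le\frac{\delta_{\max}^2}{1-\gamma^{-2}}+\frac{\gamma^2+1}{\kappa\eta_2}\,b_n. \tag{10}
$$

Next, every iteration satisfies

$$
\tfrac12\eta_1D_k\le f(x^k)-f(x^{k+1})+|W_k-R_k|\,\mathbf 1_{A_k^c}.
$$

On accurate iterations this is (5), and on unsuccessful ones it is trivial. On the rest it follows from $\eta_1P_k\le W_k$.

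Proposition 4, applied to $S_k$ and $S_{k+1/2}$, gives $\mathbf E[|W_k-R_k|^2\mid\mathcal F_{k-1}]\le4M^2\delta_k^4$. By the Cauchy–Schwarz inequality, the last term above has conditional expectation at most $2M\sqrt{1-\alpha\beta}\,\delta_k^2$. Summing over $k$,

$$
\tfrac12\eta_1b_n\le\max_Xf-\min_Xf+2M\sqrt{1-\alpha\beta}\;a_n. \tag{11}
$$

Substituting (11) into (10) gives $a_n\le C+\theta a_n$, with $C$ independent of $n$. As $\theta<1$, the sequence $\{a_n\}$ is bounded, and by (11) so is $\{b_n\}$.

Finally, multiply (6) by $\mathbf 1_{A_k}$ and take expectations. Because $\chi(x^k)\delta_k$ is $\mathcal F_{k-1}$-measurable,

$$
\kappa\,\alpha\beta\sum_{k=1}^n\mathbf E\big[\chi(x^k)\delta_k\big]\le b_n+(\eta_2+\kappa_{ed})\,a_n .
$$

The right side is bounded in $n$, which proves the claim. $\square$

**Proof of Theorem 8.** Apply the martingale strong law to $\mathbf 1_{A_k}-\mathbb P(A_k\mid\mathcal F_{k-1})$. It shows that, almost surely, the accurate iterations have lower density at least $\alpha\beta>\frac12$. Fix an outcome for which this holds and the series in Proposition 7 converges. In particular, $\delta_k\to0$.

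From some index on, the cap $\delta_{\max}$ is inactive, so each success multiplies the radius by $\gamma$ and each failure divides it by $\gamma$. Since $\delta_k\to0$, the successful iterations have upper density at most $\frac12$. Infinitely many iterations are therefore both accurate and unsuccessful. At these, (6) gives $\kappa\chi(x^k)\le(\eta_2+\kappa_{ed})\delta_k$. Hence $\liminf_k\chi(x^k)=0$.

By Lemma 6 and $\|x^{k+1}-x^k\|\le\delta_k$,

$$
\big|\underline\chi(x^{k+1})^2-\underline\chi(x^k)^2\big|\le2\chi(x^k)\,\delta_k+\delta_k^2 .
$$

The right side is summable, so $\underline\chi(x^k)$ converges. Its limit is zero because $\underline\chi\le\chi$. By Lemma 6, every accumulation point lies in $X^*$, and compactness gives $\operatorname{dist}(x^k,X^*)\to0$. This proves (a).

For (b), every subsequence of $\{x^k\}$ has a further subsequence converging to a point of $X^*$, and along it $\chi(x^k)\to0$ by continuity. For (c), Ostrowski's theorem shows that the accumulation points form a connected subset of $X^*$, which must be a single point. $\square$
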